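# A SHORT PROOF OF THE METRIC CHARACTERIZATION OF PARAMETRIC WELL-POSEDNESS FOR QUASIVARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Cheng showed that, under monotonicity, homogeneity, continuity, convexity and interior point assumptions, a family of quasivariational-like inequalities in a Banach space is parametrically well-posed exactly when its approximate solution sets are nonempty and their diameters tend to zero. A short, self-contained proof is given under the same assumptions. It rests on one convex combination of three points, and it also yields their characterization of parametric well-posedness in generalized sense.

2010 Mathematics Subject Classification: 49K40, 49J40, 90C31.

Keywords and phrases: parametric well-posedness, quasivariational-like inequalities, monotone bifunction, measure of noncompactness.

## 1. Introduction

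A problem is well-posed when its approximate solutions are forced to approach an exact one. The notion goes back to Tykhonov [1] for minimization problems, and metric criteria for it go back to Furi and Vignoli [2]. Lignola [3] studied well-posedness for quasivariational inequalities, and Ceng et al. [4] treated mixed quasivariational-like inequalities. Parametric problems defined by bifunctions were considered by Fang and Hu [5] and by Hu et al. [6]. In 2011, Wang and Cheng [7, Theorems 3.1 and 4.1] characterized parametric well-posedness, and its generalized form, for monotone quasivariational-like inequalities with convex constraint sets satisfying an interior point condition. Their full assumptions are listed in Section 3.

The difficulty in these theorems is to show that a limit of approximate solutions is a solution, although the constraint set moves and the bifunction need not be jointly lower semicontinuous. In [7] this takes three stages. A lemma on sequences of convex sets, quoted from Lignola and Morgan [8], leads to a dual inequality on the interior of the limiting constraint set. A Minty-type lemma converts this into the original inequality. A density argument then extends it to the boundary.

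In this paper, we prove both theorems under their original assumptions by testing the approximate inequalities at an explicit point. A single identity, (3.2) below, shows that this point is admissible. The lemma of [8], the auxiliary dual problem and the interior of the limiting constraint set are no longer needed, and only elementary facts about complete metric spaces are taken for granted. Two classical ideas lie behind the argument: Minty's device of testing along a segment [9], and the usual proof that an open segment joining an interior point of a convex set to a point of its closure lies in the interior [10, Theorem 6.1]. We also show by an example that the interior point condition cannot be omitted.

## 2. Preliminaries

Throughout, $X$ and $E$ are real Banach spaces and $K\subseteq E$ is nonempty, closed and convex. The data are mappings $F:K\to 2^K$, $\eta:K\times K\to E$ and $f:X\times K\times E\to\mathbb R$. For a parameter $x\in X$, the problem is

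$$(QVLI)_x\qquad \text{find } u\in K \text{ with } u\in F(u) \text{ and } f(x,u,\eta(u,v))\le 0 \text{ for all } v\in F(u).$$

Its solution set is written $Q(x)$. The following terminology agrees with [7].

**Definition 2.1.** The mapping $F$ is *closed* if its graph is closed in $K\times K$. It is *lower semicontinuous* if, whenever $u_n\to u$ in $K$ and $v\in F(u)$, there are $v_n\in F(u_n)$ with $v_n\to v$.

**Definition 2.2.** A bifunction $g:K\times E\to\mathbb R$ is *$\eta$-monotone* if

$$g(v,\eta(u,v))\le g(u,\eta(u,v))\qquad(u,v\in K),$$

and *lower $d$-semicontinuous* if

$$g(u,\eta(u,v))\le\liminf_{t\to0^+}g(u+t(v-u),\eta(u,v))\qquad(u,v\in K).$$

**Definition 2.3.** The mapping $\eta$ satisfies *Condition A* if

$$\eta(u,u+t(v-u))=t\,\eta(u,v)\qquad(u,v\in K,\ 0<t<1).$$

**Definition 2.4.** A sequence $\{u_n\}\subseteq K$ is *approximating* for $(QVLI)_x$ if there are parameters $x_n\to x$ and positive numbers $\varepsilon_n$ decreasing to $0$ such that

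$$d(u_n,F(u_n))\le\varepsilon_n\quad\text{and}\quad f(x_n,u_n,\eta(u_n,v))\le\varepsilon_n\ \text{ for all } v\in F(u_n).\tag{2.1}$$

**Definition 2.5.** The family $\{(QVLI)_x:x\in X\}$ is *parametrically well-posed* if, for each $x$, the set $Q(x)$ consists of one point and all approximating sequences for $(QVLI)_x$ converge to it. The family is *parametrically well-posed in generalized sense* if, for each $x$, the set $Q(x)$ is nonempty and each approximating sequence for $(QVLI)_x$ has a subsequence with limit in $Q(x)$.

## 3. Parametric Well-posedness for Quasivariational-like Inequalities

For $\varepsilon,\delta>0$, the approximate solution sets are

$$Q_\varepsilon(y)=\{u\in K: d(u,F(u))\le\varepsilon,\ f(y,u,\eta(u,v))\le\varepsilon\ \text{ for all } v\in F(u)\},$$

$$Q_\varepsilon^\delta(x)=\bigcup_{\|y-x\|\le\delta}Q_\varepsilon(y).$$

When $x$ is fixed, we write $S_r=Q_r^r(x)$. These sets contain $Q(x)$, increase with $r$, and satisfy

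$$S_{\min(\varepsilon,\delta)}\subseteq Q_\varepsilon^\delta(x)\subseteq S_{\max(\varepsilon,\delta)}.\tag{3.1}$$

By Definition 2.4, any sequence with $u_n\in S_{1/n}$ is approximating, and any approximating sequence lies eventually in each $S_r$.

The assumptions of [7, Theorem 3.1] are as follows.

**(H0)** $F$ is closed and lower semicontinuous with nonempty convex values, and $\eta$ is continuous and satisfies Condition A.

**(H1)** If $\{u_n\}\subseteq K$ converges, then $\operatorname{int}\bigcap_{n\ge m}F(u_n)\ne\emptyset$ for some $m$.

**(H2)** For each $u\in K$, $f(\cdot,u,\cdot)$ is lower semicontinuous on $X\times E$.

**(H3)** For each $x\in X$, $f(x,\cdot,\cdot)$ is $\eta$-monotone and lower $d$-semicontinuous.

**(H4)** For each $(x,u)\in X\times K$, $f(x,u,\cdot)$ is positively homogeneous.

**Lemma 3.1.** *Assume (H0)–(H4). If an approximating sequence $\{u_n\}$ for $(QVLI)_x$ converges to $u$, then $u\in Q(x)$.*

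**Proof.** Take $x_n,\varepsilon_n$ as in (2.1), and $p_n\in F(u_n)$ with $\|p_n-u_n\|\le2\varepsilon_n$. Then $p_n\to u$, so $u\in F(u)$ because $K$ and $F$ are closed.

Let $v\in F(u)$. Choose $v_n\in F(u_n)$ with $v_n\to v$ and, by (H1), a point $a\in\operatorname{int}\bigcap_{n\ge m}F(u_n)$. For fixed $s,t\in(0,1)$, consider the points of $K$

$$w=(1-s)v+sa,\qquad z=(1-t)u+tw,$$

and define $a_n\in E$ by

$$z=(1-t)\,p_n+t(1-s)\,v_n+ts\,a_n.\tag{3.2}$$

Since $p_n\to u$ and $v_n\to v$, we have $a_n\to a$. For large $n$, therefore, $a_n\in F(u_n)$, and (3.2) gives $z\in F(u_n)$ by convexity. Hence

$$\begin{aligned}
t\,f(x,z,\eta(u,w))&=f(x,z,\eta(u,z))&&\text{by Condition A and (H4)}\\
&\le\liminf_{n\to\infty} f(x_n,z,\eta(u_n,z))&&\text{by (H2) and continuity of }\eta\\
&\le\liminf_{n\to\infty} f(x_n,u_n,\eta(u_n,z))&&\text{by }\eta\text{-monotonicity}\\
&\le0&&\text{by (2.1).}
\end{aligned}$$

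Divide by $t$ and let $t\to0^+$. Lower $d$-semicontinuity gives $f(x,u,\eta(u,w))\le0$. Now let $s\to0^+$. Then $w\to v$, so (H2) and the continuity of $\eta$ give $f(x,u,\eta(u,v))\le0$. □

The main theorem of [7] now follows by the standard argument with nested sets.

**Theorem 3.1.** *Let $X$ and $E$ be real Banach spaces, let $K\subseteq E$ be nonempty, closed and convex, and assume (H0)–(H4). The family $\{(QVLI)_x:x\in X\}$ is parametrically well-posed if and only if, for each $x\in X$,*

$$Q_\varepsilon^\delta(x)\neq\emptyset\ \text{ for all }\varepsilon,\delta>0,\qquad\lim_{(\varepsilon,\delta)\to(0,0)}\operatorname{diam}Q_\varepsilon^\delta(x)=0.\tag{3.3}$$

**Proof.** Fix $x$. By (3.1), condition (3.3) says that every $S_r$ is nonempty and $\operatorname{diam}S_r\to0$ as $r\to0^+$.

"⇒" The unique solution $u$ belongs to every $S_r$. Given $\alpha>0$, some $S_{1/n}$ lies in the closed ball of radius $\alpha$ about $u$. Otherwise, points $u_n\in S_{1/n}$ outside this ball would form an approximating sequence not converging to $u$. Thus $\operatorname{diam}S_r\le2\alpha$ for small $r$.

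"⇐" Choose $u_n\in S_{1/n}$. This is an approximating Cauchy sequence, and its limit $u$ belongs to $Q(x)$ by Lemma 3.1. Since $Q(x)\subseteq S_r$ for every $r$, we get $Q(x)=\{u\}$. For each $r>0$, any approximating sequence lies eventually in $S_r$, hence within distance $\operatorname{diam}S_r$ of $u$. So it converges to $u$. □

**Remark 3.1.** Identity (3.2) replaces [7, Lemma 3.2]. As printed there, that lemma assumes only that the convex sets $K_n$, $n\ge m$, have a common point and that $K_0\subseteq\liminf_nK_n$. It concludes that they contain a common ball about each interior point of $K_0$. This fails for $K_0=\ell^2$ and $K_n=\operatorname{span}\{e_1,\dots,e_n\}$, so the statement needs correction before it is applied. The proof above does not depend on it.

The interior point $a$ is not merely a convenience: Theorem 3.1 is false without (H1), even in the plane.

**Example 3.1.** Take $X=\mathbb R$, the Euclidean plane $E=\mathbb R^2$, $K=[0,\infty)^2$ and $\eta(u,v)=u-v$. For $u=(p,q)\in K$ and $h=(h_1,h_2)\in E$, put

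$$F(u)=[2p,\infty)\times\{q\},\qquad f(x,u,h)=\begin{cases}0,&\text{if } q=|x|>0\text{ and }h_2=0,\\ \|h\|,&\text{otherwise.}\end{cases}$$

Clearly (H0) and (H4) hold. For fixed $u$, the first case describes a closed, possibly empty, set of pairs $(x,h)$, which gives (H2). The function $f(x,\cdot,h)$ is constant on every segment in $K$ parallel to $h$, which gives (H3).

We have $d(u,F(u))=p$, and the vectors $u-v$ with $v\in F(u)$ are horizontal and form an unbounded set. Therefore

$$Q_\varepsilon(y)=[0,\varepsilon]\times\{|y|\}\quad(y\ne0),\qquad Q_\varepsilon(0)=\emptyset.$$

Every $Q_\varepsilon^\delta(x)$ is thus nonempty, with diameter at most $\varepsilon+2\delta$. So (3.3) holds for all $x$, but $(QVLI)_0$ has no solution.

## 4. Parametric Well-posedness in Generalized Sense for Quasivariational-like Inequalities

Lemma 3.1 also gives [7, Theorem 4.1]. For $A\subseteq E$, the Kuratowski measure of noncompactness $\mu(A)$ is the infimum of the numbers $\alpha>0$ such that finitely many sets of diameter at most $\alpha$ cover $A$. The compactness argument in the sufficiency part below is the standard one from [11], also used in [7].

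**Theorem 4.1.** *Under the assumptions of Theorem 3.1, the family $\{(QVLI)_x:x\in X\}$ is parametrically well-posed in generalized sense if and only if, for each $x\in X$,*

$$Q_\varepsilon^\delta(x)\neq\emptyset\ \text{ for all }\varepsilon,\delta>0,\qquad\lim_{(\varepsilon,\delta)\to(0,0)}\mu(Q_\varepsilon^\delta(x))=0.\tag{4.1}$$

**Proof.** Fix $x$. By (3.1), it again suffices to consider the sets $S_r$.

"⇒" Each $S_r$ contains the nonempty set $Q(x)$. Every sequence in $Q(x)$ is approximating, so $Q(x)$ is compact. Given $\alpha>0$, cover $Q(x)$ by finitely many open balls of radius $\alpha$, with union $U$. Some $S_{1/n}$ lies in $U$. Otherwise, points $u_n\in S_{1/n}\setminus U$ would form an approximating sequence with no subsequential limit in $Q(x)$. Thus $\mu(S_r)\le2\alpha$ for small $r$.

"⇐" Let $\{u_n\}$ be approximating. Each $S_r$ contains all but finitely many of its terms, so $\mu(\{u_n:n\ge1\})\le\mu(S_r)$ for every $r>0$. The sequence is therefore totally bounded and has a convergent subsequence. This subsequence is again approximating, so its limit lies in $Q(x)$ by Lemma 3.1. Finally, approximating sequences exist because the sets $S_{1/n}$ are nonempty. Hence $Q(x)\ne\emptyset$. □

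**Remark 4.1.** Since $\mu(A)\le\operatorname{diam}A$, Example 3.1 shows that (H1) cannot be omitted from Theorem 4.1 either.
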